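# One-Bit Quantization of Rayleigh-Fading Channels: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of a theorem of Koch and Lapidoth on the memoryless, average-power-limited Rayleigh-fading channel: optimal one-bit output quantization preserves the capacity per unit-energy if the receiver knows the fading and may adapt the quantizer to it, and lowers it if the receiver does not know the fading. In the latter case, one elementary inequality covers all quantizers and all input levels at once. It also shows that the capacity per unit-energy drops by exactly a factor of $e$.

## I. Introduction

We consider communication over a Rayleigh-fading channel to a receiver that keeps one bit of each output sample. This models a receiver with a very coarse analog-to-digital converter. At low signal-to-noise ratio, its performance is measured by the capacity per unit-energy [1].

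On the real Gaussian channel, keeping only the sign of the output costs about 2 dB, but asymmetric quantizers and inputs avoid this cost [2]. On the complex Gaussian channel, on-off keying with a threshold on the output magnitude avoids it too [3], [4]. Koch and Lapidoth [5, Th. 1] settled the question for Rayleigh fading; see also the journal version [6, Secs. VI and X]. They showed that nothing is lost on the *coherent* channel, where the receiver knows the fading, whereas a loss is inevitable on the *noncoherent* channel.

The noncoherent proof in [5] has three stages. The relative entropy of the unquantized channel is used to dispose of bounded input levels. Convexity and the Neyman–Pearson lemma then identify the best quantizer. Finally, the relative entropy of that quantizer is estimated, maximized over the threshold, and examined as the input level tends to infinity.

We replace these stages by one observation. For any quantizer and any input level, *the relative entropy is at most the signal-to-noise ratio of that level times the entropy of the quantizer output*. The loss follows because one bit is less than one nat. No quantizer is optimized and no limit is taken. The observation comes from an inequality that is classical in detection theory, where it describes the receiver operating characteristic for a Rayleigh-faded signal [7]. We prove that inequality directly by a single integration. A few more lines give the exact factor $1/e$. We claim no priority for this constant, which appears in [5] as an upper bound in the limit of large input levels.

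For the coherent channel we keep the threshold and the elementary lower bound on relative entropy used in [5]. The noncentral chi-square distribution, the Marcum $Q$-function, and the estimates on that function are replaced by the triangle inequality.

Section II sets up the problem, and Section III states the theorem. Section IV records a consequence for separately quantized real and imaginary parts. The proofs are in Section V.

## II. Channel Model and Capacity per Unit-Energy

The channel is memoryless, so we describe a single use. The input $x\in\mathbb C$ produces
$$
\tilde Y=Hx+Z,
$$
where $H$ and $Z$ are independent, zero-mean, circularly-symmetric complex Gaussian variables with $\mathsf E|H|^2=1$ and $\mathsf E|Z|^2=\sigma^2>0$. (This is the normalization of [6] and of the formulas in [5]. The model description in [5] interchanges the two variances.)

A one-bit quantizer is given by a Borel set $\mathcal D\subset\mathbb C$. Its output $Y$ is the indicator of the event $\tilde Y\in\mathcal D$. In the coherent case the receiver sees $(Y,H)$, and $\mathcal D$ may depend measurably on $H$. In the noncoherent case the receiver sees only $Y$, and $\mathcal D$ does not depend on $H$.

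Let $C(\mathsf P)$ be the capacity in nats under the constraint $\mathsf E|X|^2\le\mathsf P$, optimized over the quantizer. The capacity per unit-energy is $\dot C(0)=\sup_{\mathsf P>0}C(\mathsf P)/\mathsf P$.

As in [5], we start from Verdú's formula [1, Ths. 2 and 3]: a memoryless channel $W$ with input cost $|x|^2$ has capacity per unit-energy $\sup_{\xi\ne0}D\bigl(W(\cdot|\xi)\,\|\,W(\cdot|0)\bigr)/|\xi|^2$, where $D$ denotes relative entropy. Throughout, we write
$$
s=\frac{|\xi|^2}{\sigma^2},\qquad d(p\|q)=p\log\frac pq+(1-p)\log\frac{1-p}{1-q},
$$
where logarithms are natural and a term with a zero prefactor is zero. Applying the formula to each quantizer gives
$$
\sigma^2\dot C(0)=\sup_{\xi\neq0,\,\mathcal D}\frac{\mathsf E\bigl[d(p_H\|q_H)\bigr]}{s}\qquad\text{(coherent)},\tag{1}
$$
$$
\sigma^2\dot C(0)=\sup_{\xi\neq0,\,\mathcal D}\frac{d(p\|q)}{s}\qquad\text{(noncoherent)}.\tag{2}
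$$
Here $p$ and $q$ are the probabilities of $Y=1$ under the inputs $\xi$ and $0$, and $p_h$ and $q_h$ are the same probabilities given $H=h$. Without a quantizer, the capacity per unit-energy is $1/\sigma^2$ in both cases [8].

We use two elementary facts. A zero-mean, circularly-symmetric complex Gaussian variable $G$ of variance $v$ satisfies
$$
\Pr(|G|\ge t)=e^{-t^2/v},\qquad t\ge0.\tag{3}
$$
Also, since the binary entropy $H_b(p)$ is at most $\log2$,
$$
d(p\|q)=p\log\frac1q+(1-p)\log\frac1{1-q}-H_b(p)\ \ge\ p\log\frac1q-\log2.\tag{4}
$$

## III. Main Result

A quantizer is *radial* if $\mathcal D=\{y\in\mathbb C:|y|\ge\mathsf T\}$ for some $\mathsf T>0$. A class of quantizers *achieves* $\dot C(0)$ if restricting (1) or (2) to that class leaves the supremum unchanged.

**Theorem 1.** *For the channel of Section II with a one-bit quantizer, the following hold.*

1) *In the coherent case,*
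$$
\dot C(0)=\frac1{\sigma^2},
$$
*and this is achieved by radial quantizers whose threshold depends on $H$ and $\xi$.*

2) *In the noncoherent case,*
$$
\dot C(0)<\frac1{\sigma^2}.
$$
*More precisely, $\dot C(0)=1/(e\sigma^2)$, and this is achieved by radial quantizers whose threshold depends on $\xi$.*

The proof is in Sections V-A and V-B. Without its last sentence, the theorem is [5, Th. 1].

## IV. Separate Quantization of the Real and Imaginary Parts

A receiver may instead keep two bits per sample, namely the indicators of $\operatorname{Re}\tilde Y\in\mathcal D_{\rm R}$ and $\operatorname{Im}\tilde Y\in\mathcal D_{\rm I}$, for Borel sets $\mathcal D_{\rm R},\mathcal D_{\rm I}\subset\mathbb R$. One of the assertions of [5, Th. 2], whose proof is omitted there, is that the noncoherent channel still suffers a loss. Our argument gives this assertion with an explicit bound.

**Proposition 2.** *In the noncoherent case, with a one-bit quantizer on each of the real and imaginary parts,*
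$$
\dot C(0)\le\frac{2}{e\sigma^2}<\frac1{\sigma^2}.
$$

The proof is in Section V-C.

## V. Proofs

### A. Part 1) of Theorem 1

Given $H=h$, the unquantized outputs under the inputs $\xi$ and $0$ are Gaussian with variance $\sigma^2$ and means $h\xi$ and $0$. Their relative entropy is $|h|^2s$. By data processing, $d(p_h\|q_h)\le|h|^2s$, so (1) gives $\sigma^2\dot C(0)\le1$.

For the reverse inequality, fix $0<\mu<1$ and take the radial quantizer with $\mathsf T=\mu|h\xi|$. (The event $H=0$ has probability zero and can be ignored.) By (3), $\log(1/q_h)=\mu^2|h|^2s$. By the triangle inequality,
$$
p_h\ge\Pr\bigl(|Z|\le(1-\mu)|h\xi|\bigr)\to1\qquad\text{as }|\xi|\to\infty.
$$
Hence, by (4) and dominated convergence,
$$
\frac{\mathsf E\bigl[d(p_H\|q_H)\bigr]}{s}\ \ge\ \mu^2\,\mathsf E\bigl[|H|^2p_H\bigr]-\frac{\log2}{s}\ \to\ \mu^2 .
$$
Since $\mu<1$ was arbitrary, Part 1) follows. ∎

### B. Part 2) of Theorem 1

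Let $P_x$ be the law of $\tilde Y$ under the input $x$. It is zero-mean, circularly-symmetric Gaussian with variance $\sigma^2+|x|^2$. We claim that
$$
P_0(\mathcal A)\ge P_\xi(\mathcal A)^{1+s}\qquad\text{for every Borel set }\mathcal A\subset\mathbb C.\tag{5}
$$

Put $U(y)=\exp\bigl(-|y|^2/(\sigma^2(1+s))\bigr)$. The densities of $P_0$ and $P_\xi$ are $U^{1+s}/(\pi\sigma^2)$ and $U/(\pi\sigma^2(1+s))$, so $\mathrm dP_0/\mathrm dP_\xi=(1+s)U^s$. By (3), $U$ is uniform on $[0,1]$ under $P_\xi$. The nondecreasing function $F(u)=P_\xi(\mathcal A\cap\{U\le u\})$ is therefore Lipschitz and satisfies $0\le F(u)\le u$. Consequently,
$$
P_0(\mathcal A)=\int_0^1(1+s)\,u^s\,\mathrm dF(u)\ \ge\ \int_0^1(1+s)\,F(u)^s\,\mathrm dF(u)=F(1)^{1+s},
$$
which is (5). (Replacing $u$ by $F(u)$ is a standard device for proving Steffensen's inequality [9].)

Applying (5) to $\mathcal D$ and to its complement gives
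$$
p\log\frac pq\le s\,p\log\frac1p,\qquad(1-p)\log\frac{1-p}{1-q}\le s\,(1-p)\log\frac1{1-p}.\tag{6}
$$
Adding these, we obtain
$$
d(p\|q)\le s\,H_b(p)\le s\log2 .
$$
By (2), $\sigma^2\dot C(0)\le\log2<1$. This completes the proof of the theorem of Koch and Lapidoth.

To get the exact value, note that one of the two left-hand sides in (6) is nonpositive, because $p\le q$ or $1-p\le1-q$. The other is at most $s/e$, because $t\log(1/t)\le1/e$. Thus
$$
d(p\|q)\le s/e.\tag{7}
$$
Conversely, by (3), the radial quantizer with $\mathsf T^2=\sigma^2(1+s)$ has $p=1/e$ and $q=e^{-(1+s)}$. For this quantizer, (4) gives $d(p\|q)\ge(1+s)/e-\log2$. Dividing by $s$ and letting $s\to\infty$ shows that $\sigma^2\dot C(0)=1/e$. ∎

### C. Proposition 2

Under the input $x$, the real and imaginary parts of $\tilde Y$ are independent with a common law $R_x$. Applying (5) to $\mathcal B\times\mathcal B$ and taking square roots gives $R_0(\mathcal B)\ge R_\xi(\mathcal B)^{1+s}$ for every Borel set $\mathcal B\subset\mathbb R$. So (6), and hence (7), holds for each of the two output bits. The bits are independent given the input, so their relative entropies add, and the total is at most $2s/e$. Verdú's formula now gives the claim. ∎
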